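\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathsf T}
\newcommand{\e}{\mathrm e}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}

\begin{document}

\title{Gaussian concentration without uniqueness for inhomogeneous lattice systems in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bounded finite-range potentials on $S^{\Z^d}$, with $S$ finite, which are not required to be shift-invariant. We prove that, in this class, a Gaussian concentration bound for one Gibbs measure forces uniqueness if and only if $d\le2$. For $d\ge3$ we construct a ferromagnetic multi-spin Ising potential, not shift-invariant, with two distinct Gibbs measures all of whose convex combinations satisfy the bound. Thus the bound implies neither uniqueness nor tail triviality. The interacting sites can have volume growth $n^{2+\varepsilon}$, whereas growth $n^2$ forces uniqueness. For $d\ge3$ the bound does imply that every other Gibbs measure has relative entropy $O(n^{d-2})$ in a cube of side $n$, and this exponent is optimal in the class.
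\end{abstract}

\tableofcontents

\section{Introduction and main result}

A function of many independent variables which is insensitive to each of them is nearly constant. For dependent variables this principle may hold or fail, and its validity measures how far their law is from a product. Let $\Omega=S^{\Z^d}$ with $S$ finite. A probability measure $\mu$ on $\Omega$ satisfies a \emph{Gaussian concentration bound} (GCB) if, for some $D>0$ and every local function $F$,
\begin{equation}\label{gcb}
\log\E_\mu\big[\e^{F-\E_\mu F}\big]\le D\sum_{x\in\Z^d}\delta_x(F)^2,
\end{equation}
where $\delta_x(F)$ is the largest change in $F$ caused by changing the spin at $x$.

This bound holds for product measures \cite{McD}, under Dobrushin's condition \cite{Kul}, under a disagreement percolation condition \cite{CCKR}, and for finitary codings of i.i.d.\ fields whose coding volume has a finite second moment \cite{CGT}. See \cite{CCR} for applications. In the other direction, Chazottes, Moles, Redig and Ugalde \cite{CMRU} proved that an equilibrium state satisfying GCB is the only equilibrium state of its potential. Quantitative versions are in \cite{CR,CCR26}.

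These uniqueness results compare entropies per unit volume. They cannot distinguish Gibbs measures that differ along a set of zero density, such as those of \cite{Borgs}. The authors of \cite{CMRU} conjectured that GCB nevertheless implies tail triviality, and even a positive answer to the following question.
\begin{quote}
Can one deduce from GCB for a single Gibbs measure that the potential has no other Gibbs measure at all?
\end{quote}
Their potentials are shift-invariant, and they point to non-invariant measures and non-invariant potentials as the harder cases. We answer the question, in every dimension, for bounded finite-range potentials on which shift invariance is not imposed. Write $\Lambda_n=[-n,n]^d\cap\Z^d$.

\begin{maintheorem}
Let $d\ge3$, $\varepsilon>0$ and $S=\{-1,+1\}$. There are a family $\A$ of subsets of $\Z^d$ of diameter at most $8$, and a number $\beta_0$, with the following properties. For every $\beta\ge\beta_0$, the potential
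\begin{equation}\label{pot}
\Phi_A(\omega)=-\beta\prod_{x\in A}\omega_x\quad(A\in\A),\qquad \Phi_A=0\quad(A\notin\A)
\end{equation}
has two distinct Gibbs measures $\mu^+$ and $\mu^-$, and every convex combination of them satisfies GCB. The union $W$ of the sets in $\A$ satisfies $|W\cap\Lambda_n|=O(n^{2+\varepsilon})$.
\end{maintheorem}

In particular $\frac12(\mu^++\mu^-)$ is a Gibbs measure which satisfies GCB and is not tail trivial. The potential is not shift-invariant, since $W$ has zero density.

Neither the dimension nor the growth exponent can be lowered. The \emph{interaction graph} of a potential joins two sites when both belong to a set $A$ with $\Phi_A\ne0$. We write $H_\Lambda$ for relative entropy in $\Lambda$.

\begin{theorem}\label{thm:positive}
Let $\Phi$ be a bounded finite-range potential, and let $\mu$ be a Gibbs measure for $\Phi$ which satisfies GCB.
\begin{enumerate}
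\item[(i)] If every component of the interaction graph is recurrent, then $\mu$ is the only Gibbs measure. This applies when $\Lambda_n$ contains $O(n^2)$ non-isolated vertices of that graph, and in particular when $d\le2$.
\item[(ii)] If $d\ge3$, there is a constant $C$ such that $H_{\Lambda_n}(\nu|\mu)\le Cn^{d-2}$ for all $n\ge1$ and all Gibbs measures $\nu$ for $\Phi$.
\end{enumerate}
\end{theorem}

Finite range alone gives the bound $Cn^{d-1}$. So GCB gains exactly one power of $n$, as the next theorem shows.

\begin{theorem}\label{thm:entropy}
Let $d\ge3$ and $\varepsilon>0$. There is a family $\A$ of sets of diameter at most $8$, not required to be shift-invariant, such that for all large $\beta$ the potential \eqref{pot} has two Gibbs measures $\mu^\pm$ which satisfy GCB and
\[
H_{\Lambda_n}(\mu^-|\mu^+)\ge n^{d-2-\varepsilon}\qquad\text{for all large }n.
\]
\end{theorem}

The inhomogeneity can be carried entirely by an external field.

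\begin{corollary}\label{cor:field}
Let $d\ge3$. For a suitable finite set $S$, there is a shift-invariant finite-range potential which, after the addition of bounded site-dependent one-body terms, has two distinct Gibbs measures all of whose convex combinations satisfy GCB.
\end{corollary}

Let us describe the proof of the main theorem. To have two phases, one bit of information must travel from infinity to the origin in spite of thermal noise. The usual way to protect a bit is to store it in many spins, but the sum of those spins then violates \eqref{gcb}. The bit must therefore be both protected and hidden.

We alternate two operations on parity-check systems. \emph{Copying} replaces a bit by several bits that tend to agree, which suppresses errors. \emph{Sharing} replaces a bit by $K$ bits of which only the sum matters. The original bit can then be flipped through any one of its shares, which divides the relevant sum of squared oscillations by $K$. Both operations add spins, so after each round we dilate space by a factor of order $m$ and reconnect the system with wires. Wires of length $m$ multiply the sum of squared oscillations by about $m$, so $K$ must be a large multiple of $m$. In three dimensions there is room for $m^2$ parallel wires. In two dimensions there is room for only $m$.

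Several of these ideas come from coding theory. The alternation of repetition and parity encodings is that of Shor's code \cite{Shor}. Computing on additive shares is the method of \cite{ISW}, and related operations on check systems appear in \cite{Has}. Inhomogeneous hierarchical memories go back to Tsirelson \cite{Tsi}. Fractal and recursive constructions in three dimensions have been developed for self-correcting quantum memories \cite{Bre,LWH,BDL}. What is needed here, and what we prove directly, is a concentration inequality for all local functions with a constant independent of the number of rounds. The proof of Theorem \ref{thm:positive} is separate and short. It resembles Caccioppoli's inequality and the entropy proof of the Mermin--Wagner theorem \cite{FP}.

Finally, we stress that we do not decide the uniqueness question for fully shift-invariant potentials in dimension $d\ge3$. For those of finite range, Theorem \ref{thm:positive}(ii) appl, and Corollary \ref{cor:field} shows that an argument insensitive to one-body terms cannot give uniqueness. Shift invariance does matter for tail triviality: a shift-invariant Gibbs measure of a shift-invariant summable potential is tail trivial whenever it satisfies GCB (Proposition \ref{prop:tail}).

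\section{Setting}

Distances and diameters in $\Z^d$ refer to the supremum norm $|x|$. A potential is a family $(\Phi_A)$ indexed by the finite nonempty subsets of $\Z^d$, where $\Phi_A$ depends only on the spins in $A$. It is \emph{bounded} if
\[
J:=\sup_x\sum_{A\ni x}\|\Phi_A\|_\infty<\infty,
\]
and it has \emph{finite range} if $\Phi_A=0$ for all $A$ of sufficiently large diameter. The kernel $\gamma_\Lambda(\cdot|\eta)$ gives to a configuration equal to $\eta$ off $\Lambda$ a probability proportional to $\exp(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A)$. A Gibbs measure is a probability measure invariant under all these kernels. It is enough to check invariance under the single-site kernels \cite[Theorem 1.33]{Geo}. A Gibbs measure is extremal if and only if it is tail trivial \cite[Theorem 7.7]{Geo}.

\begin{definition}[Gaussian concentration bound]
Let $\delta(F)=(\delta_x(F))_x$. A probability measure $\mu$ on a finite or countable product of finite sets satisfies $\gcb D$ if
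$\log\E_\mu[\e^{F-\E_\mu F}]\le D\|\delta(F)\|_2^2$ for all local functions $F$.
\end{definition}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Product measures satisfy $\gcb{1/8}$ (McDiarmid's inequality \cite{McD}).
\item[(F2)] The property $\gcb D$ is preserved by weak limits, by flipping a fixed set of spins, and by products over disjoint sets of sites. For products, integrate one factor at a time; this does not increase the remaining oscillations.
\item[(F3)] If $\mu^\pm$ satisfy $\gcb D$ and $|\E_{\mu^+}F-\E_{\mu^-}F|\le C\|\delta(F)\|_2$ for all local $F$, then their convex combinations satisfy $\gcb{D+C^2/8}$. This follows from Hoeffding's lemma.
\item[(F4)] If $\mu$ satisfies $\gcb D$ and $F$ depends only on the spins in a finite set $\Lambda$, then for every probability measure $\nu$,
\[
\E_\nu F-\E_\mu F\le2\|\delta(F)\|_2\sqrt{D\,H_\Lambda(\nu|\mu)}.
\]
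Here $H_\Lambda(\nu|\mu)=\sum_{\omega_\Lambda}\nu[\omega_\Lambda]\log(\nu[\omega_\Lambda]/\mu[\omega_\Lambda])$. To see this, apply the entropy inequality to $\lambda F$ and optimize over $\lambda>0$.
\end{enumerate}
We also use Schur's test: a nonnegative matrix with row sums at most $r$ and column sums at most $r'$ has $\ell^2$ operator norm at most $\sqrt{rr'}$.

\section{Parity-check systems and their refinements}

\subsection{Systems, syndromes and weights}

We identify a vector over $\F$ with its support, and write $e_y$ for the vector supported on $\{y\}$.

\begin{definition}[System]
A system $X$ consists of a finite set $\V$ of \emph{bits} and a finite set $\C$ of \emph{checks}. Each check contains a nonempty set of bits, and each bit belongs to some check. One check, denoted by $*$, is the \emph{probe}. The other checks are \emph{ordinary}.
\end{definition}

Bits and checks are called \emph{nodes}. The \emph{degree} of a node is the number of nodes incident to it. The \emph{syndrome} of $a\in\F^{\V}$ is the vector $Ba\in\F^{\C}$ given by $(Ba)_c=\sum_{v\in c}a_v$. The check $c$ is \emph{violated} if $(Ba)_c=1$. For $s\in\F^{\C}$, we write $|s|$ for the number of \emph{ordinary} checks in $s$. The Gibbs distribution of $X$ is
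\[
P(a)\propto\e^{-2\beta|Ba|}.
\]
In the variables $\omega_v=(-1)^{a_v}$, this is a model of the form \eqref{pot}. The probe carries no energy. It will be the observable that distinguishes the phases.

A \emph{weight} is a vector $\delta\in[0,\infty)^{\V}$. For $u\in\F^{\V}$ put $\langle\delta,u\rangle=\sum_{v\in u}\delta_v$. This quantity is subadditive in $u$, and
\begin{equation}\label{lip}
|F(a+u)-F(a)|\le\langle\delta(F),u\rangle.
\end{equation}

\subsection{Copying and sharing}

A \emph{refinement} $X'$ of $X$ is a system obtained by one of the two operations below. Primed symbols refer to $X'$. Every node of $X'$ is the \emph{child} of one node of $X$, and children of the same node are \emph{siblings}. Each operation comes with a decoding map $\pi:\F^{\V'}\to\F^{\V}$ and with linear encoding maps $\iota_1,\dots,\iota_K:\F^{\V}\to\F^{\V'}$.

\paragraph{Copying.}
For each bit $v$ choose a connected graph $T_v$ with at least two vertices. Its vertices become bits, and each edge becomes an \emph{equality check} containing its two endpoints. These bits and checks are the children of $v$.

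Each check $c$ is replaced by one or more copies, its children. Each copy contains exactly one vertex of $T_v$ for every $v\in c$, and no other bit. The probe has a single copy, which is the new probe.

For each $v$ choose a rule $\pi_v:\F^{T_v}\to\F$ which vanishes at $0$ and changes value when all its arguments are flipped. Examples are the majority of an odd number of bits, and the value at a fixed vertex. Put $\pi(a')_v=\pi_v(a'|_{T_v})$. Put $K=1$, and let $\iota_1e_v$ be the set of vertices of $T_v$.

\paragraph{Sharing.}
Each bit $v$ is replaced by $K$ bits, its \emph{shares}, which are its children. For each check $c$ choose a tree $T_c$ with marked vertices $o_{c,1},\dots,o_{c,K}$. Its vertices become checks, and each edge becomes a bit contained in the two checks at its ends. These checks and bits are the children of $c$.

For each $v\in c$, each share of $v$ is put in exactly one check of $T_c$. One vertex of $T_*$ is the new probe.

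Let $\pi(a')_v$ be the sum of the shares of $v$. Let $\iota_ke_v$ consist of the $k$-th share of $v$ and, for each $c\ni v$, the edges of the path in $T_c$ from the vertex containing that share to $o_{c,k}$. Then
\begin{equation}\label{share}
\pi\iota_ku=u,\qquad B'\iota_ku=\sum_c(Bu)_c\,e_{o_{c,k}}.
\end{equation}

For both operations, a weight $\delta'$ on $\V'$ \emph{induces} the weight
\begin{equation}\label{induced}
\delta_v=\frac1K\sum_{k=1}^K\langle\delta',\iota_ke_v\rangle
\end{equation}
on $\V$. By subadditivity,
\begin{equation}\label{best}
\min_k\langle\delta',\iota_ku\rangle\le\langle\delta,u\rangle\qquad\text{for all }u\in\F^{\V}.
\end{equation}
For $c\in\C$, let $N(c)$ be the set of checks of $X'$ which are children of $c$ or of a bit of $c$.

\begin{lemma}\label{lem:ref}
Let $X'$ be a refinement of $X$. There are a map $\rho:\F^{\C'}\to\F^{\C}$ and, for each $c\in\C$, a \emph{local condition} on the restriction of $s'\in\F^{\C'}$ to $N(c)$, such that the following hold.
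\begin{enumerate}
\item[(a)] The value $\rho(s')_c$ depends only on $s'|_{N(c)}$. Moreover $\rho(B'a')=B\pi(a')$, $\rho(0)=0$, and $\rho(s'+e_*)=\rho(s')+e_*$.
\item[(b)] The local conditions hold for all syndromes $B'a'$ and for $e_*$. Conversely, suppose that $s'$ satisfies them and that $\rho(s')=Bu$. Then for each $k$ there is $\zeta\in\F^{\V'}$ such that $B'(\iota_ku+\zeta)=s'$ and every bit of $\zeta$ is a sibling of a check of $s'$.
\item[(c)] We have $\ker B'=\iota_1(\ker B)\oplus Z$ for a subspace $Z$ which contains $\iota_ku+\iota_1u$ for all $u\in\ker B$ and all $k$. It has a basis $(g_{v,k})_{v\in\V,\,2\le k\le K}$, where $g_{v,k}$ consists of children of $v$ and of the checks containing $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Copying.} Say that $s'$ is exact on $T_v$ if its restriction to the equality checks of $T_v$ is the syndrome of a configuration on $T_v$. Since $T_v$ is connected, there are then two such configurations, and they are complementary. Let $\zeta|_{T_v}$ be the one on which $\pi_v$ vanishes. If $s'$ is not exact on $T_v$, put $\zeta|_{T_v}=0$. Note that $\zeta|_{T_v}=0$ when $s'$ contains no equality check of $T_v$.

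The local condition at $c$ requires that $s'$ be exact on $T_v$ for each $v\in c$, and that
\[
s'_{c'}+\sum_{w\in c'}\zeta_w
\]
have the same value for all copies $c'$ of $c$. Define $\rho(s')_c$ as this expression for one fixed copy.

If $s'=B'a'$, then $a'=\iota_1\pi(a')+\zeta$, so the expression equals $(B\pi(a'))_c$ for every copy. The coordinate $s'_*$ enters only $\rho(s')_*$ and is not constrained. This proves (a) and the first part of (b). If the local conditions hold and $\rho(s')=Bu$, then $B'(\iota_1u+\zeta)=s'$ on the equality checks and on the copies. This completes (b). Finally $\ker B'=\iota_1(\ker B)$, so (c) holds with $Z=0$.

\emph{Sharing.} Let $\rho(s')_c$ be the sum of $s'$ over the vertices of $T_c$, and impose no local condition. In this sum every edge of $T_c$ is counted twice and every share of a bit of $c$ once, which gives (a).

Suppose $\rho(s')=Bu$. By \eqref{share}, the vector $s'+B'\iota_ku$ has even cardinality on each tree $T_c$, and vanishes on every tree on which $s'$ vanishes. An even set of vertices in a tree is the mod $2$ boundary of a set of edges. Taking these edges as $\zeta$ proves (b).

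Put $Z=\ker B'\cap\ker\pi$. The first assertion of (c) follows from (a) and \eqref{share}. Let $g_{v,k}$ consist of shares $1$ and $k$ of $v$ and, for each $c\ni v$, the path in $T_c$ between the vertices containing them. These vectors lie in $Z$ and are independent. Adding some of them to a given element of $Z$ removes all its shares. What remains is a set of edges with zero boundary in a forest, so it is empty. Hence they span $Z$.
\end{proof}

\section{Proof of the main result}

\subsection{An abstract result}

The \emph{seed} is the system with one bit and no check other than the probe. A \emph{tower} of height $N\ge1$ is a sequence of systems $X_0,\dots,X_N$, where $X_N$ is the seed and each $X_j$ is a refinement of $X_{j+1}$. The spins of the model are the bits of $X_0$.

A configuration $a=a_0$ of $X_0$ determines decoded configurations $a_{j+1}=\pi(a_j)$ and syndromes $s_j=B_ja_j$. In particular $a_N=s_N$ is a single bit. A weight $\delta=\delta^{(0)}$ on $\V_0$ induces weights $\delta^{(j)}$ on $\V_j$ by \eqref{induced}.

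\begin{definition}[Regular tower]
A tower is $M$-regular if the following conditions hold.
\begin{enumerate}
\item[(T1)] Every node has degree at most $M$ and at most $M$ children.
\item[(T2)] For every configuration, $\sum_j|s_j|\le M|s_0|$.
\item[(T3)] For every weight, $\sum_j\|\delta^{(j)}\|_2\le M\|\delta\|_2$.
\item[(T4)] The system $X_{N-1}$ is obtained by copying, with the majority rule on an odd number (at least three) of bits.
\end{enumerate}
\end{definition}

Let $P^+$ and $P^-$ be the Gibbs distribution of $X_0$ conditioned on $a_N=0$ and on $a_N=1$, respectively.

\begin{theorem}[Regular towers hide a stable bit]\label{thm:tower}
For every $M$ there are $\beta_0$ and $D$ such that, for every $M$-regular tower of any height $N$ and every $\beta\ge\beta_0$:
\begin{enumerate}
\item[(i)] $P^+$ and $P^-$ satisfy $\gcb D$;
\item[(ii)] $|\E_{P^+}F-\E_{P^-}F|\le D\|\delta(F)\|_2$ for all $F$;
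\item[(iii)] the probe of $X_0$ is violated with probability at most $1/4$ under $P^+$, and at least $3/4$ under $P^-$;
\item[(iv)] for each bit $v$ of $X_0$, the $P^\pm$-probability that flipping $v$ changes $a_N$ is at most $M2^{-N}$.
\end{enumerate}
\end{theorem}

The proof has three steps. We show that a syndrome can be produced by a flip of small weight (Section \ref{sec:fill}). We then identify the law of $(s_j)_j$ as a dilute polymer gas (Section \ref{sec:poly}). Finally we prove concentration, first given the syndrome and then for the syndrome (Section \ref{sec:conc}). In these three sections, $C$ denotes constants depending only on $M$.

\subsection{Every consistent syndrome has a cheap filling}\label{sec:fill}

Let $\Gamma$ be the disjoint union of $\C_0,\dots,\C_N$. Call $\xi=(s_0,\dots,s_N)\in\F^\Gamma$ \emph{consistent} if, for each $j<N$, the vector $s_j$ satisfies the local conditions and $\rho(s_j)=s_{j+1}$. The syndromes of any configuration form a consistent sequence.

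Given a weight $\delta$ on $\V_0$ and a check $y\in\C_j$ with $j<N$, let $\hat\delta_y$ be the sum of $\delta^{(j)}$ over the bits which are siblings of $y$. For the probe of the seed, let $\hat\delta_y$ be the weight $\delta^{(N)}$ of its bit. By (T1), Schur's test and (T3),
\begin{equation}\label{hat}
\|\hat\delta\|_2\le\sum_j\big\|\hat\delta|_{\C_j}\big\|_2\le M^2\|\delta\|_2.
\end{equation}

\begin{lemma}\label{lem:fill}
For every consistent $\xi$ and every weight $\delta$, there is $u\in\F^{\V_0}$ such that
\[
B_0u=s_0\qquad\text{and}\qquad\langle\delta,u\rangle\le\sum_{y\in\xi}\hat\delta_y.
\]
In particular, $\xi$ is the sequence of syndromes of a configuration.
\end{lemma}

\begin{proof}
Put $u_N=s_N$. Suppose that $B_{j+1}u_{j+1}=s_{j+1}$. Choose $k$ attaining the minimum in \eqref{best}, and put $u_j=\iota_ku_{j+1}+\zeta$ with $\zeta$ from Lemma \ref{lem:ref}(b). Then $B_ju_j=s_j$ and
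\[
\langle\delta^{(j)},u_j\rangle\le\langle\delta^{(j+1)},u_{j+1}\rangle+\sum_{y\in s_j}\hat\delta_y.
\]
Take $u=u_0$. By Lemma \ref{lem:ref}(a), its sequence of syndromes is $\xi$.
\end{proof}

Apply the lemma to the consistent sequence with $s_j=e_*$ for all $j$. By \eqref{hat}, we get $u^*$ with $B_0u^*=e_*$ and $\langle\delta,u^*\rangle\le M^2\|\delta\|_2$. Adding $u^*$ to a configuration leaves its energy unchanged and, by Lemma \ref{lem:ref}(a), adds $e_*$ to every $s_j$. Therefore
\begin{equation}\label{flip}
a\mapsto a+u^*\quad\text{flips }a_N\text{ and maps }P^+\text{ to }P^-.
\end{equation}
Taking $\delta=\delta(F)$ and using \eqref{lip} proves (ii). By \eqref{flip}, it suffices to prove (i), (iii) and (iv) for $P^+$.

\subsection{The syndromes form a dilute polymer gas}\label{sec:poly}

Make $\Gamma$ a graph by declaring each set $\{c\}\cup N(c)$, for $c\in\C_j$ and $j\ge1$, to be a clique. By (T1), the degree of $\Gamma$ is at most $C$.

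Call $\xi\subset\Gamma$ \emph{admissible} if it is consistent and $s_N=0$. Each of the conditions involved concerns a single clique and holds when $\xi$ does not meet that clique. A clique meets at most one connected component of $\xi$. Hence $\xi$ is admissible if and only if all its components are admissible. A nonempty connected admissible set is called a \emph{polymer}.

All nonempty fibres of $B_0$ have the same size. So under $P^+$ an admissible $\xi$ has probability proportional to
\[
\e^{-2\beta|s_0|}=\prod_{\gamma\text{ component of }\xi}w(\gamma),
\qquad w(\gamma)=\e^{-2\beta|s_0(\gamma)|}.
\]

Let $\gamma=(s_0,\dots,s_N)$ be a polymer. No $s_j$ equals $e_*$, because Lemma \ref{lem:ref}(a) would then give $s_N=e_*$. So each level at which $\gamma$ contains the probe also contains an ordinary check of $\gamma$. By Lemma \ref{lem:fill} we may apply (T2) to $\gamma$, and its cardinality satisfies $\#\gamma\le2\sum_j|s_j|\le2M|s_0|$. Thus
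\[
w(\gamma)\le z^{\#\gamma},\qquad z=\e^{-\beta/M}.
\]

Write $\gamma^+$ for the union of $\gamma$ and its neighbours. In a graph of degree at most $C$, at most $(\e C)^k$ connected sets of size $k$ contain a given vertex. We can therefore choose $\beta_0=\beta_0(M)$ so that, for $\beta\ge\beta_0$ and every $y\in\Gamma$,
\begin{equation}\label{dilute}
\sum_{\gamma:\,y\in\gamma^+}z^{\#\gamma}(\#\gamma^+)^2\,\e^{2\#\gamma^+}\le\frac12.
\end{equation}

Deleting a component preserves admissibility, so $\gamma$ is a component with probability at most $w(\gamma)$. By \eqref{dilute}, any given vertex belongs to $\xi$ with probability at most $\e^{-2}/2<1/4$. This proves (iii).

For (iv), note that flipping one bit of $a_0$ changes at most one bit of each $a_j$. By (T4), it can change $a_N$ only if one of the at most $M$ equality checks of $X_{N-1}$ is violated. By Lemma \ref{lem:ref}(a), $|s_j|=0$ implies $|s_{j+1}|=0$. Hence a polymer containing such a check has a vertex at every level $j<N$, and so has at least $N$ vertices. By \eqref{dilute}, the polymers of size at least $N$ through a given vertex have total weight at most $2^{-N}$. This proves (iv).

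\subsection{Regularity implies GCB}\label{sec:conc}

Fix $F$ and put $\delta=\delta(F)$. Since $a_N$ is a function of $s_0$, the law of $a$ under $P^+$ given $s_0$ is uniform on a coset of $\ker B_0$. Let $G(\xi)$ be the mean of $F$ on this coset.

\begin{lemma}\label{lem:coset}
We have $\log\E_{P^+}[\e^{F-G}\mid s_0]\le C\|\delta\|_2^2$.
\end{lemma}

\begin{proof}
Call $f:\ker B_j\to\mathbb R$ \emph{controlled} if $|f(u+w)-f(u)|\le\langle\delta^{(j)},w\rangle$ for all $u,w\in\ker B_j$. We show by downward induction on $j$ that a controlled function satisfies, under the uniform measure,
\begin{equation}\label{induct}
\log\E\,\e^{f-\E f}\le C\sum_{i\ge j}\|\delta^{(i)}\|_2^2.
\end{equation}
For $j=N$ this is trivial, since $\ker B_N=0$.

Let $j<N$. By Lemma \ref{lem:ref}(c), a uniform element of $\ker B_j$ has the form $\iota_1u+g$, where $u\in\ker B_{j+1}$ and $g\in Z$ are independent and uniform. The coordinates of $g$ in the basis $(g_{v,k})$ are independent bits. Put $\bar f(u)=\E_gf(\iota_1u+g)$. By (F1),
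\[
\log\E_g\,\e^{f(\iota_1u+g)-\bar f(u)}\le\frac18\sum_{v,k}\langle\delta^{(j)},g_{v,k}\rangle^2\le C\|\delta^{(j)}\|_2^2.
\]
The last inequality is Schur's test: by (T1), each $g_{v,k}$ has boundedly many bits, and each bit lies in boundedly many of them.

For $w\in\ker B_{j+1}$ and any $k$, we have $\iota_kw+\iota_1w\in Z$. Hence
\[
\bar f(u+w)=\E_gf(\iota_1u+g+\iota_kw).
\]
By \eqref{best}, $|\bar f(u+w)-\bar f(u)|\le\langle\delta^{(j+1)},w\rangle$. So $\bar f$ is controlled, and \eqref{induct} follows by induction.

By \eqref{lip}, the function $u\mapsto F(a+u)$ is controlled on $\ker B_0$ for every $a$. Now use \eqref{induct} with $j=0$, and (T3).
\end{proof}

Let $\gamma$ be a polymer which can be added to $\xi$ as a new component. Let $u$ be given by Lemma \ref{lem:fill} for $\gamma$. Translation by $u$ maps the coset of $\xi$ onto that of $\xi\cup\gamma$. Therefore
\[
|G(\xi\cup\gamma)-G(\xi)|\le\sum_{y\in\gamma}\hat\delta_y.
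\]
Lemma \ref{lem:polymer} of the appendix and \eqref{hat} give
$\log\E_{P^+}\e^{G-\E_{P^+}G}\le2M^4\|\delta\|_2^2$.
Together with Lemma \ref{lem:coset}, this proves (i) and completes the proof of Theorem \ref{thm:tower}.\qed

\subsection{Regular towers fit in three dimensions}

A \emph{placement} of a finite family of systems is a map $p$ from their nodes to $\Z^3$ such that each site receives at most $18$ nodes in total, and incident nodes are at distance at most $1$. In a placed family all degrees are at most $\Delta:=27\cdot18$.

Define the absolute constants
\[
b=2\Delta(\Delta+4)+1,\qquad q=125\cdot54\,b^2.
\]
For a large integer $m$, put
\[
\tau=27q^3m,\qquad K=4b^2\Delta(\Delta+5)\,\tau,\qquad\ell=qm.
\]
Let $L\ge1$ be an integer with $KL\le m^2$. Since $K$ is a constant multiple of $m$, such an $L$ exists for large $m$. We will take $L=1$ for the main theorem, and $L$ maximal for Theorem \ref{thm:entropy}.

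One \emph{round} takes a placed family and replaces each of its systems $X$ by $L$ new systems, in three steps.

\paragraph{Step 1: redundancy.}
Apply copying, with every $T_v$ equal to the $b\times b$ grid and with the majority rule. An ordinary check $c$ has one copy for each vertex $i$ of the grid, and that copy contains the vertex $i$ of $T_v$ for each $v\in c$. The probe has only one of these copies. Call the result $Y$. Its degrees are at most $\Delta+4$, and its checks contain at most $\Delta$ bits. Give each node of $Y$ the position of its parent. The whole family now has at most $54b^2$ nodes per site.

\paragraph{Step 2: wires.}
Colour the nodes of the whole family greedily with $q$ colours, so that distinct nodes at distance at most $2$ have distinct colours. For a node $y$ of colour $i\in\{0,\dots,q-1\}$, put
\[
R_y=\big\{x\in\Z^3\cap\big(q\,p(y)+[-q,2q)^3\big):\ x_1\equiv i\ \text{ or }\ x_2\equiv i\pmod q\big\}.
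\]
This set is connected. Two nodes whose cubes share a site have distinct colours, so each site lies in at most two of the sets $R_y$. If $v\in c$, then both cubes contain $q\,p(c)+[0,q)^3$, so $R_v\cap R_c\neq\emptyset$.

Choose a rooted spanning tree of $R_y$, dilate it by $m$, and subdivide its edges into unit segments. Call the resulting tree $\T_y$. It has at most $\tau$ vertices, and they lie in
\[
\Sigma=\{x\in\Z^3:\text{ at least two coordinates of }x\text{ are divisible by }m\}.
\]
Each site lies in at most two of these trees. For each $v\in c$ fix a site $x(v,c)\in\T_v\cap\T_c$.

Apply copying to $Y$ with $T_v=\T_v$, decoding by the value at the root. Each check $c$ has one copy, which contains the vertex $x(v,c)$ of $\T_v$ for each $v\in c$. This copy keeps the name $c$ and the tree $\T_c$. Call the result $Y'$.

Each bit of $Y'$ is a vertex of a tree, and so has a position. To a new equality check $c$ assign the one-vertex tree $\T_c$ located at the endpoint of its edge farther from the root. Now every incidence $w\in c$ in $Y'$ has an \emph{attachment vertex} in $\T_c$ within distance $1$ of $w$. It is $x(v,c)$ for an old check, and the only vertex of $\T_c$ for a new one.

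\paragraph{Step 3: parallel layers.}
List the $m^2$ vectors $(i,j,i+j)$, $0\le i,j<m$, along a snake through the square, so that consecutive vectors are at distance $1$. Cut the first $KL$ of them into $L$ runs of length $K$. Each run $t_1,\dots,t_K$ defines one new system, by sharing $Y'$ as follows.

The tree $T_c$ consists of $K$ copies of $\T_c$, the $k$-th being located at $\T_c+t_k$. Its root is $o_{c,k}$, and an extra edge joins $o_{c,k}$ to $o_{c,k+1}$ for each $k<K$. The $k$-th share of a bit $w\in c$ is put in the attachment vertex of the $k$-th copy. The new probe is $o_{*,1}$.

Place the $k$-th share of $w$ at the position of $w$ plus $t_k$. Place each edge of a copy of $\T_c$ at its endpoint farther from the root, and each extra edge at $o_{c,k}$.

\begin{proposition}\label{prop:round}
A round produces a placed family. In each of the $L$ new systems, a node $y$ of $X$ has at most $9b^2K\tau$ descendants, all within distance $4\ell$ of $\ell\,p(y)$. After $n\ge1$ rounds starting from the seed, each of the $L^n$ systems is the level $X_0$ of an $M$-regular tower of height $3n$, where $M$ depends only on $m$.
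\end{proposition}

\begin{proof}
\emph{Placement.} Incident nodes are at distance at most $1$ by construction. The nodes associated with an offset $t$ lie in $\Sigma+t$. There are at most six of them per site: at most two trees of Step 2 pass through the site, and each contributes at most three nodes. Any two coordinates of $(i,j,i+j)$ modulo $m$ determine $(i,j)$. So a site lies in $\Sigma+t$ for at most three offsets, and receives at most $18$ nodes.

\emph{Descendants.} A node has at most $3b^2$ children in $Y$, and each of these has at most $3K\tau$ descendants in a new system. They lie in $\ell\,p(y)+[-\ell,2\ell)^3+t$ for some offset $t$, and $|t|\le2m\le2\ell$.

Conditions (T1) and (T4) are clear from the construction.

\emph{Condition (T2).} Take a configuration of a new system. Let $s_0,s_1,s_2,s_3$ be its syndrome and the syndromes of its decodings in $Y'$, $Y$ and $X$. A violated ordinary check of $Y'$ has a violated child, so $|s_1|\le|s_0|$. If an ordinary check of $Y$ is violated, then either its copy is violated or the tree of one of its bits contains a violated equality check. Hence $|s_2|\le(\Delta+4)|s_1|$.

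For a bit $v$ of $X$, let $I_v$ be the set of grid vertices which disagree with the majority. Its edge boundary has at least $\#I_v/b$ edges. Indeed, if $I_v$ contains no full row, every row meeting $I_v$ contains a boundary edge. If it contains a full row, every column not contained in $I_v$ has a boundary edge, and there are at least $b/2\ge\#I_v/b$ such columns.

If an ordinary check $c$ of $X$ is violated, then for each grid vertex $i$ either the $i$-th copy of $c$ is violated or $i\in I_v$ for some $v\in c$. The boundary edges of the sets $I_v$ are the violated equality checks of $Y$. Thus
\[
b^2|s_3|\le\#\{\text{violated copies of ordinary checks}\}+\Delta\sum_v\#I_v\le\Delta b\,|s_2|.
\]
Consequently $|s_3|\le\Delta(\Delta+4)b^{-1}|s_0|\le\frac12|s_0|$. Summing over the rounds gives (T2).

\emph{Condition (T3).} Consider the nonnegative matrix which sends a weight on a new system to the weight induced on $X$. Fix a bit $v$ of $X$ and an index $k$. Each of the $b^2$ copies of $v$ in $Y$ contributes at most $\tau$ shares. It also contributes, for each of its at most $\Delta+4$ checks, a path of at most $\tau$ edges. The equality checks of Step 2 contribute no edges, because their attachment vertices are their roots. After averaging over $k$, the row sums are at most $b^2(\Delta+5)\tau$.

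A given bit of the new system occurs for at most one value of $k$. For that value, a share occurs once, and an edge of a copy of $\T_c$ occurs at most once for each bit of $c$. So the column sums are at most $\Delta/K$. By Schur's test, the matrix has norm at most
\[
\sqrt{b^2\Delta(\Delta+5)\tau/K}=\tfrac12.
\]
Each single step multiplies the norm of a weight by at most a constant depending on $m$. Summing over the rounds gives (T3).
\end{proof}

\subsection{The infinite-volume limit}

Fix $m$ and $L$, and let $d=3$. Perform $n$ rounds, and translate the placement so that one probe is at the origin. Send the bits placed at a site $x$ injectively into $3x+\{0,1,2\}^3$. Every check then becomes a subset of $\Z^3$ of diameter at most $8$. Distinct checks give distinct sets, because distinct vertices of a tree with at least three vertices have distinct sets of incident edges.

Let $\A_n$ be the family of ordinary checks. Let $\mu_n^\pm$ be the product of the measures $P^\pm$ of the $L^n$ systems, with independent uniform spins at all other sites.

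Along a subsequence, the family $\A_n$ stabilizes in every finite cube, with limit $\A$, and the probe at the origin is a fixed set $A_*$. Fix $\beta\ge\beta_0(M)$, and pass to a further subsequence along which $\mu_n^\pm$ converge weakly to measures $\mu^\pm$. By Theorem \ref{thm:tower}(i), (F1) and (F2), both limits satisfy GCB. By Theorem \ref{thm:tower}(iii),
\[
\E_{\mu^+}\prod_{x\in A_*}\omega_x\ge\frac12,\qquad\E_{\mu^-}\prod_{x\in A_*}\omega_x\le-\frac12,
\]
so they are distinct.

They are Gibbs measures. Let $\gamma^n_x$ be the single-site kernel of the potential defined by $\A_n$. Under $\mu_n^\pm$, the conditional law of $\omega_x$ given the other spins is $\gamma_x^n$, unless flipping $\omega_x$ changes the decoded bit $a_N$ of the system containing $x$. By Theorem \ref{thm:tower}(iv), for every local $f$,
\[
\big|\E_{\mu_n^\pm}[\gamma_x^nf]-\E_{\mu_n^\pm}f\big|\le2\|f\|_\infty M2^{-3n}.
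\]
The local function $\gamma_x^nf$ is eventually equal to $\gamma_xf$. So $\mu^\pm$ are invariant under all single-site kernels of \eqref{pot}.

Iterating Proposition \ref{prop:round}, the descendants of a node $y$ after $j$ rounds lie within distance $4(\ell+\dots+\ell^j)\le8\ell^j$ of $\ell^jp(y)$.

\begin{proof}[Proof of the main theorem]
Take $L=1$. Theorem \ref{thm:tower}(ii) passes to the limit, after integrating out the independent spins. By (F3), all convex combinations of $\mu^\pm$ satisfy GCB.

For $j\le n$, a cube of radius $\ell^j$ in the placement meets the descendants of at most $18\cdot19^3$ nodes of stage $n-j$. It therefore contains at most $18\cdot19^3(9b^2K\tau)^j$ nodes. Now $9b^2K\tau$ is a constant multiple of $m^2$, and $\ell=qm$. So $9b^2K\tau\le\ell^{2+\varepsilon}$ for large $m$, which gives $|W\cap\Lambda_r|=O(r^{2+\varepsilon})$.

For $d>3$, put this model on $\Z^3\times\{0\}^{d-3}$ and independent uniform spins elsewhere.
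\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
We may assume $\varepsilon<1$. Take $L=\lfloor m^2/K\rfloor$, with $m$ so large that $L\ge\ell^{1-\varepsilon/2}$. For $j\le n$, the probe at the origin has an ancestor $j$ rounds earlier, and that ancestor has $L^j$ probes among its descendants. After the dilation by $3$, their bits lie in $\Lambda_{60\ell^j}$.

These probes belong to different systems, so their values are independent under both $\mu_n^+$ and $\mu_n^-$. By Theorem \ref{thm:tower}(iii) and Pinsker's inequality, each contributes at least $1/2$ to the relative entropy. Hence
\[
H_{\Lambda_{60\ell^j}}(\mu_n^-|\mu_n^+)\ge L^j/2.
\]
This passes to the limit, because $\mu^+$ charges every cylinder. By monotonicity in the volume, $H_{\Lambda_r}(\mu^-|\mu^+)\ge r^{1-\varepsilon}$ for large $r$.

For $d>3$, put an independent copy of the model on each translate of $\Z^3\times\{0\}^{d-3}$. This preserves GCB by (F2), and multiplies the entropy in $\Lambda_r$ by $(2r+1)^{d-3}$.
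\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:field}]
For \emph{every} nonempty set $A$ of diameter at most $8$, introduce a spin $\sigma_A=\pm1$, stored at the lexicographically first site of $A$. Each site then carries the same finite number of binary spins. Write $\omega^A=\prod_{x\in A}\omega_x$. With $\A$ from the main theorem, consider the formal Hamiltonian
\[
-\beta\sum_A\sigma_A\,\omega^A-\beta\sum_{A\in\A}\sigma_A.
\]
The first sum is shift-invariant, and the second consists of one-body terms.

Summing over $\sigma_A$ gives a constant if $A\notin\A$. If $A\in\A$, it gives a multiple of $\e^{\beta'\omega^A}$, where $\e^{2\beta'}=\cosh2\beta$. So every Gibbs measure of \eqref{pot} at inverse temperature $\beta'$ extends to a Gibbs measure of the new model: given $\omega$, draw the $\sigma_A$ independently from their conditional laws. Choose $\beta$ so that $\beta'\ge\beta_0$.

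This extension is affine and injective, and it preserves GCB. Indeed, (F1) applies given $\omega$. The oscillation of $\E[F|\omega]$ at $x$ is at most that of $F$ in $\omega_x$ plus the sum of its oscillations in the boundedly many $\sigma_A$ with $A\ni x$. Hence $\|\delta(\E[F|\omega])\|_2\le C\|\delta(F)\|_2$.
\end{proof}

\section{Uniqueness via relative entropy}

Write $x\sim y$ for adjacency in the interaction graph. A maximum over an empty set is zero.

\begin{lemma}\label{lem:cacc}
Let $\mu$ and $\nu$ be Gibbs measures for a bounded finite-range potential, and suppose that $\mu$ satisfies $\gcb D$. Let $g:\Z^d\to[0,\infty)$ have finite sublevel sets $V_t=\{g\le t\}$. Put
\[
h(t)=H_{V_t}(\nu|\mu),\qquad\mathcal E_t=\sum_{x\in V_t}\max_{y\sim x}|g(y)-g(x)|^2.
\]
Then, for $s<t$,
\[
(t-s)^2h(s)^2\le64DJ^2\,\mathcal E_t\,h(t).
\]
\end{lemma}

\begin{proof}
For finite $V$, let $F_V(\omega)=\log(\nu[\omega_V]/\mu[\omega_V])$. Change the spin at $x\in V$. By the Gibbs property, the changes in $\log\nu[\omega_V]$ and in $\log\mu[\omega_V]$ both equal the change in $-\sum_{A\subset V}\Phi_A$, up to an error of at most $2\sum_{A\ni x,\,A\not\subset V}\|\Phi_A\|_\infty$. So
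\[
\delta_x(F_V)\le4\sum_{A\ni x,\ A\not\subset V}\|\Phi_A\|_\infty.
\]
Put $F=\int_s^tF_{V_r}\,dr$. The set of $r$ for which $x\in V_r$ and $A\not\subset V_r$ has length at most $\max_Ag-g(x)$. Hence $\|\delta(F)\|_2^2\le16J^2\mathcal E_t$.

For $r\ge s$ we have $\E_\nu F_{V_r}=h(r)\ge h(s)$ and $\E_\mu F_{V_r}\le0$. Thus $\E_\nu F-\E_\mu F\ge(t-s)h(s)$. Now apply (F4) in $V_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
(i) We first find $g$ with finite sublevel sets and $\sup_t\mathcal E_t<\infty$. By the Dirichlet principle \cite[Chapter 2]{LP}, recurrence gives finitely supported functions $\varphi_k$ with values in $[0,1]$, equal to $1$ on $\Lambda_k$, and with Dirichlet energy at most $4^{-k}$. Take $g=\sum_k(1-\varphi_k)$. Under the quadratic growth assumption one can take $g(x)=\log\log(|x|+3)$ directly, since the $k$-th dyadic shell contributes $O(k^{-2})$ to the energy.

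Let $\nu$ be a Gibbs measure. Lemma \ref{lem:cacc} gives $(t-s)^2h(s)^2\le Ch(t)$ for some $C>0$. Suppose that $h(t_0)>0$, and define
\[
t_{k+1}=t_k+\sqrt{2C/h(t_k)}.
\]
Then $h(t_{k+1})\ge2h(t_k)$. So the sequence $(t_k)$ is bounded while $h(t_k)\to\infty$. This is impossible, since $h$ is finite and nondecreasing. Hence $h\equiv0$ and $\nu=\mu$.

(ii) Take $g(x)=|x|$, $s=n$ and $t=2n$, so that $\mathcal E_t=O(n^d)$. The numbers $y_n=h(n)/n^{d-2}$ then satisfy $y_n^2\le Cy_{2n}$, with $C$ independent of $\nu$. By iteration,
\[
(y_n/C)^{2^k}\le y_{2^kn}/C.
\]
Since $h(r)\le(2J+\log|S|)|\Lambda_r|$, the right-hand side is $O(4^k)$ for fixed $n$. Letting $k\to\infty$ gives $y_n\le C$.
\end{proof}

The failure of tail triviality in the main theorem has no shift-invariant counterpart.

\begin{proposition}\label{prop:tail}
Let $\mu$ be a shift-invariant Gibbs measure for a bounded shift-invariant potential, of finite range or not. If $\mu$ satisfies $\gcb D$, then it is tail trivial.
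\end{proposition}

\begin{proof}
Uniformly in $\eta$, the entropy $H_{\Lambda_n}(\gamma_{\Lambda_n}(\cdot|\eta)\,|\,\mu)$ is at most $\kappa_n=4\sum\|\Phi_A\|_\infty$, the sum being over the sets meeting both $\Lambda_n$ and its complement. By summability and shift invariance, $\kappa_n=o(n^d)$.

Let $f$ depend on the spins in $\Lambda_k$, and let $f_x$ be its translate by $x$. For $x\in\Lambda_{n-k}$, put $m_x(\eta)=\gamma_{\Lambda_n}(f_x|\eta)-\E_\mu f$. For fixed $\eta$, Young's inequality shows that $F=\sum_xm_x(\eta)f_x$ satisfies $\|\delta(F)\|_2\le\|m(\eta)\|_2\|\delta(f)\|_1$. So (F4) gives
\[
\sum_xm_x(\eta)^2\le4D\|\delta(f)\|_1^2\,\kappa_n.
\]
Let $\mathcal T$ be the tail $\sigma$-algebra. By Jensen's inequality and shift invariance, $\E_\mu[m_x^2]\ge\operatorname{Var}_\mu(\E_\mu[f|\mathcal T])$ for every $x$. Integrating over $\eta$ and letting $n\to\infty$, we find that $\E_\mu[f|\mathcal T]$ is constant. This holds for every local $f$, so $\mathcal T$ is trivial.
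\end{proof}

\appendix
\section{Appendix: concentration for a dilute polymer gas}

Let $\Gamma$ be a finite graph, with a family of nonempty connected subsets called polymers. Each polymer has a weight $0<w(\gamma)\le z^{\#\gamma}$. A configuration $\xi$ is a set of pairwise disjoint, non-adjacent polymers, and its probability is proportional to $\prod_{\gamma\in\xi}w(\gamma)$. For a vector $\alpha$ on $\Gamma$, write $\alpha(U)=\sum_{y\in U}\alpha_y$. The proof below adapts the martingale method of \cite{Kul,CCKR}.

\begin{lemma}\label{lem:polymer}
Assume \eqref{dilute}, and let $\alpha\in[0,\infty)^\Gamma$. Suppose that
\begin{equation}\label{polylip}
|G(\xi\cup\{\gamma\})-G(\xi)|\le\alpha(\gamma)
\end{equation}
whenever $\xi\cup\{\gamma\}$ is a configuration. Then $\log\E\,\e^{G-\E G}\le2\|\alpha\|_2^2$.
\end{lemma}

\begin{proof}
Suppose first that $\|\alpha\|_\infty\le1$. For $U\subset\Gamma$, let $\E_U$ refer to the gas of polymers contained in $U$. Let $\theta_x$ be the supremum of $|\E_UG'-\E_{U\setminus\{x\}}G'|$, over all $U$ and all functions $G'$ of configurations in $U$ satisfying \eqref{polylip}. This supremum is finite.

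Let $x\in U$. Given that no polymer contains $x$, the gas in $U$ is the gas in $U\setminus\{x\}$. A polymer $\gamma\ni x$ is present with probability at most $z^{\#\gamma}$, and in that case the other polymers form the gas in $U\setminus\gamma^+$. Put
\[
D_\gamma=\E_U[G'\mid\gamma\text{ present}]-\E_{U\setminus\{x\}}G'.
\]
Remove $\gamma$, and then restore the sites of $(\gamma^+\cap U)\setminus\{x\}$ one at a time. This gives
\begin{equation}\label{Dgamma}
|D_\gamma|\le(\alpha+\theta)(\gamma^+).
\end{equation}
It follows that $\theta\le Q(\alpha+\theta)$ coordinatewise, where $Q_{xy}=\sum_{\gamma\ni x,\ \gamma^+\ni y}z^{\#\gamma}$. By \eqref{dilute}, the row and column sums of $Q$ are at most $1/2$. Hence $\|\theta\|_\infty\le1$ and $\|\theta\|_2\le\|\alpha\|_2$.

Enumerate the vertices of $\Gamma$, and reveal in turn the polymer containing each vertex, if there is one. At every stage, the unrevealed polymers form the gas in some set $U$, and $G$ satisfies \eqref{polylip} as a function of them. The martingale increment at $x$ is zero if $x\notin U$. Otherwise it is $Y-\E Y$, where $Y=D_\gamma$ if $\gamma$ is revealed and $Y=0$ if no polymer is. By \eqref{Dgamma} and the Cauchy--Schwarz inequality, conditionally on the past,
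\[
\log\E\,\e^{Y-\E Y}\le\E[\e^Y-1-Y]\le\frac12\sum_{\gamma\ni x}z^{\#\gamma}\,\e^{2\#\gamma^+}\,\#\gamma^+\sum_{y\in\gamma^+}(\alpha_y+\theta_y)^2.
\]
The right-hand side is deterministic. Summing over $x$ and using \eqref{dilute}, we obtain
\[
\log\E\,\e^{G-\E G}\le\tfrac14\|\alpha+\theta\|_2^2\le\|\alpha\|_2^2.
\]

For general $\alpha$, put $\tilde\alpha=\min(\alpha,1)$ and
\[
\tilde G(\xi)=\min_{\xi'}\Big[G(\xi')+\sum_{\gamma\in\xi\triangle\xi'}\tilde\alpha(\gamma)\Big].
\]
Then $\tilde G$ satisfies \eqref{polylip} with $\tilde\alpha$ in place of $\alpha$. Each vertex belongs to at most two polymers of $\xi\triangle\xi'$, so
\[
0\le G-\tilde G\le2\sum_x(\alpha_x-1)_+\le\tfrac12\|\alpha\|_2^2.
\]
Applying the first case to $\tilde G$ finishes the proof.
\end{proof}

\end{document}
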